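# Joint uncertainty quantification for nonconvex tensor completion: Total variation, heteroscedastic bias and sharp thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Poor and Chen proved that, in noisy completion of a low-rank $d\times d\times d$ tensor, each row of the nonconvex estimate of the factor matrix is approximately Gaussian. We prove that, for bounded rank and heteroscedastic Gaussian noise, the *entire* error matrix is asymptotically Gaussian in total variation. It suffices that the sample size and the squared signal-to-noise ratio grow faster than $d^{3/2}$. No logarithmic factor is needed, and neither requirement can be relaxed. The Gaussian law has an explicit nonzero mean caused by heteroscedasticity. This mean is negligible in every row, yet omitting it can drive the total variation distance to one. We also treat sub-Gaussian noise and construct data-driven confidence regions of arbitrary shape.

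## 1 Introduction

### 1.1 Noisy low-rank tensor completion

Let $T^\star=\sum_{l=1}^r(u_l^\star)^{\otimes3}$, with factor matrix $U^\star=[u_1^\star,\dots,u_r^\star]\in\mathbb R^{d\times r}$, and put $\lambda^\star_{\max}=\max_l\|u_l^\star\|^3$. The distinct entries are indexed by $\mathcal I=\{e=(i,j,k):i\le j\le k\}$, and entry $e$ occurs $w_e\in\{1,3,6\}$ times in the tensor. We observe
$$T_e^{\rm obs}=T_e^\star+E_e,\qquad e\in\Omega,$$
where $\Omega\subseteq\mathcal I$ is sampled at rate $p$ and the noise $E_e$ has standard deviation $\sigma_e$. Write $\sigma_{\max}=\max_e\sigma_e$.

### 1.2 Review: a nonconvex approach and its rowwise theory

Cai, Li, Poor and Chen [CLPC22] minimize
$$f(U)=\sum_{e\in\Omega}w_e\big(T_e(U)-T_e^{\rm obs}\big)^2,\qquad T_{(i,j,k)}(U)=\sum_lU_{il}U_{jl}U_{kl},$$
by gradient descent from a spectral initialization. Cai, Poor and Chen [CPC23] developed the distributional theory of this estimate. Their main theorem concerns a bounded number of incoherent, nearly orthogonal factors of comparable size, in the regime
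$$p\ge C\,d^{-3/2}\log^5d,\qquad \sigma_{\max}/\lambda^\star_{\max}\le c\sqrt p\,d^{-3/4}\log^{-2}d.\tag{1}$$
It writes the error as a matrix with Gaussian rows plus a random remainder that is small in each row.

### 1.3 Uncertainty quantification beyond one row

A remainder that is small in every row need not be small in aggregate. In units of the entrywise standard error, the nonlinear part of the error can have Euclidean norm nearly $d^{1/4}$ under (1). A shift of norm one already changes a Gaussian law appreciably. Rowwise theory therefore does not determine the law of a dense contrast, the fluctuations of the loss, or the coverage of a general confidence region. For these one needs the joint law of all $dr$ coordinates.

### 1.4 Main contributions and insights

Our results are governed by
$$\varepsilon=\frac{\sigma_{\max}^2d^{3/2}}{p\,\lambda_{\max}^{\star2}}+\frac1{p\,d^{3/2}},$$
which is $O(\log^{-4}d)$ under (1).

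1. *A joint distributional theory.* If $\varepsilon\to0$ and the noise is Gaussian, the whole error matrix is Gaussian in total variation. The random remainder of [CPC23] is replaced by an explicit deterministic bias.
2. *General noise.* After a vanishing amount of Gaussian smoothing, any $o(pd^2)$ linear functionals are jointly Gaussian in total variation. If the noise has zero third moments, all $dr$ coordinates are.
3. *Confidence regions.* Plug-in Gaussian laws calibrate every Borel statistic of the full error when the variances are equal. When they are unequal and unknown, the same holds for any $\sqrt d$ linear functionals, provided $\varepsilon\log d\to0$.
4. *Sharpness.* Both terms of $\varepsilon$, the bias, and the scale $pd^2$ in item 2 are necessary.

Thus the scale $d^{3/2}$, which enters (1) for computational reasons [BM16], is also the exact threshold for this Gaussian approximation.

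Section 2 gives the model, Section 3 the results, and Section 4 related work. Section 5 contains the main arguments, and the appendices complete the proofs.

### 1.5 Notation

We identify $U$ with $\theta\in\mathbb R^{dr}$, whose $i$-th block $\theta_i\in\mathbb R^r$ is row $i$ of $U$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm of an array, and $\|\cdot\|_{S_4}$ for the Schatten 4-norm. For $h\in\mathbb R^{dr}$, put $\|h\|_\infty=\max_i\|h_i\|$ and $|h|_e=\sum_{i\in e}\|h_i\|$.

The derivative of $M$ in direction $h$ is $DM[h]$. In a scalar expression that is linear in $h$, a dot in place of $h$ denotes the associated vector. Total variation distance is $d_{\rm TV}$. The constants $c,C$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on the constant $C_0$ below.

## 2 Models and assumptions

Rescale the data so that $\lambda^\star_{\max}=d^{3/2}$. The procedures of Section 3.2 are scale equivariant, so they do not require this scale to be known.

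**Assumption 1 (Random sampling).** Each $e\in\mathcal I$ belongs to $\Omega$ independently with probability $p$. Write $\chi_e=1\{e\in\Omega\}$.

**Assumption 2 (Random noise).** The $E_e$ are centered, mutually independent, and independent of $\Omega$. They satisfy $\sigma_e\ge\sigma_{\max}/C_0>0$ and $\|E_e\|_{\psi_2}\le C_0\sigma_{\max}$.

**Assumption 3 (Incoherence and conditioning).** We have $r\le C_0$ and $\|\theta^\star\|_\infty\le C_0$, and the least singular value of $U^\star$ is at least $\sqrt d/C_0$.

Assumption 3 holds in the setting of [CPC23, Theorem 1], and it does not require near-orthogonality. Put
$$m=pd^2,\qquad s=\sigma_{\max}/\sqrt m,\qquad\text{so that}\qquad\varepsilon=\sqrt d\,(s^2+1/m).$$
Up to constants, $m$ is the number of observations per row and $s$ is the entrywise standard error.

Let $\hat\theta$ be a measurable minimizer of $f$ over
$$\mathcal B=\{\theta:\|\theta-\theta^\star\|_\infty\le\rho,\ \|\theta-\theta^\star\|\le\rho/s\},$$
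where $\rho$ is a small constant fixed in Lemma 4. For small $\varepsilon$, it is with high probability the only stationary point in $\mathcal B$. Corollary 1 identifies it with the limit of gradient descent. We study the normalized error
$$x=(\hat\theta-\theta^\star)/s.$$

## 3 Main results

### 3.1 Distributional guarantees for nonconvex estimates

Set $\eta_e=\sqrt{w_e/3}\,T_e$, $\xi_e=\sqrt{w_e/3}\,E_e/\sigma_{\max}$ and $v_e=\operatorname{Var}\xi_e\asymp1$. Let $a_e=\nabla\eta_e(\theta^\star)$ and $Q_e=\nabla^2\eta_e(\theta^\star)$. Define
$$
\begin{gathered}
A^\star=\frac1{d^2}\sum_{e\in\mathcal I}a_ea_e^\top,\qquad K^\star=\frac1{d^2}\sum_{e\in\mathcal I}v_ea_ea_e^\top,\qquad\Sigma^\star=A^{\star-1}K^\star A^{\star-1},\\
b^\star=A^{\star-1}\frac1{d^2}\sum_{e\in\mathcal I}Q_e\,(v_eA^{\star-1}-\Sigma^\star)\,a_e .
\end{gathered}\tag{2}
$$

**Theorem 1 (Joint law, Gaussian noise).** *Under Assumptions 1–3 with Gaussian noise,*
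$$d_{\rm TV}\big(x,\ N(sb^\star,\Sigma^\star)\big)\le C(\varepsilon+s).$$

Since $s\le\sqrt\varepsilon\,d^{-1/4}$, the bound vanishes whenever $\varepsilon\to0$. The next lemma relates (2) to the rowwise theory.

**Lemma 1.** *The eigenvalues of $A^\star$, $K^\star$ and $\Sigma^\star$ are of order one, and $\|b^\star\|_\infty\lesssim1$. The off-diagonal blocks of $A^{\star-1}$ and $\Sigma^\star$ are $O(1/d)$. The diagonal blocks of $s^2\Sigma^\star$ equal the row covariances of [CPC23] up to relative error $O(1/d)$. If all $\sigma_e$ are equal, then $\|b^\star\|+\|\Sigma^\star-2A^{\star-1}\|_F\lesssim d^{-1/2}$.*

**Corollary 1 (Gradient descent).** *Assume the hypotheses of [CPC23, Theorem 1] and fix $\beta>0$. Let $U^t$ be the iterates of [CLPC22], with a small constant step size for $f/(6m)$ and sufficiently many restarts in the initialization. On an extension of the probability space there is $Z\sim N(0,\Sigma^\star)$ such that, with probability at least $1-\beta-o(1)$, some permutation matrix $\Pi$ satisfies*
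$$\big\|U^t\Pi-U^\star-s^2b^\star-sZ\big\|_F\le e^{-ct}\qquad\text{for all }t\ge C\log d.$$

Each row of the bias is $O(s^2)=o(s)$, so the rowwise theorem of [CPC23] follows. Total variation also cannot increase under a measurable map. Hence the joint law of all estimated tensor entries is within $C(\varepsilon+s)$ of the law of $T(\theta^\star+s^2b^\star+sZ)$, with no condition on the strength of an entry.

For discrete noise $x$ is discrete, so some smoothing is unavoidable.

**Theorem 2 (Joint law, general noise).** *Let Assumptions 1–3 hold and put $\gamma=\max_e|\mathbb E\xi_e^3|$. Let $P$ be a deterministic $q\times dr$ matrix with orthonormal rows. Let $0<\delta\le1$, and let $G\sim N(0,I_q)$ be independent of the data. Then*
$$d_{\rm TV}\big(Px+\delta G,\ N(sPb^\star,P\Sigma^\star P^\top+\delta^2I)\big)\le C\Big(\frac{\gamma}{\delta^3}\sqrt{\frac qm}+\frac{\varepsilon}{\delta^4}+s\Big).$$

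If $\varepsilon\to0$ and $\gamma^2q/m\to0$, we may let $\delta\to0$ slowly. Taking $P$ to select one row gives the rowwise normal limit for general noise. For symmetric noise we may take $P=I$.

### 3.2 Confidence regions

When the variances are equal, put $\hat\sigma^2=f(\hat\theta)/\sum_{e\in\Omega}w_e$, and let $A^\star(\hat\theta)$ be $A^\star$ with $\hat\theta$ in place of $\theta^\star$.

When they are unequal, define $\hat\Sigma$ and $\hat b$ by making three replacements in (2):

- $d^{-2}\sum_{\mathcal I}$ becomes $m^{-1}\sum_\Omega$;
- $\theta^\star$ becomes $\hat\theta$;
- $v_e$ becomes $\hat\xi_e^2$, where $\hat\xi_e=\sqrt{w_e/3}\,(T_e^{\rm obs}-T_e(\hat\theta))/\sigma_{\max}$.

The unknown $\sigma_{\max}$ cancels in $s^2\hat\Sigma$ and $s^2\hat b$.

**Theorem 3 (Validity of confidence regions).** *Let Assumptions 1–3 hold with Gaussian noise. Consider either of the following cases.*

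*(a) All $\sigma_e$ are equal and $\varepsilon\to0$. Put $\Delta=\hat\theta-\theta^\star$ and $\hat{\mathbb Q}=N\big(0,\frac{2\hat\sigma^2}mA^\star(\hat\theta)^{-1}\big)$.*

*(b) $\varepsilon\log d\to0$, and $P$ is as in Theorem 2 with $q\le\sqrt d$. Put $\Delta=P(\hat\theta-\theta^\star)$ and $\hat{\mathbb Q}=N(s^2P\hat b,\ s^2P\hat\Sigma P^\top)$.*

*Then $d_{\rm TV}(\operatorname{Law}\Delta,\hat{\mathbb Q})\to0$ in probability. Let $R$ be any deterministic real Borel function, and let $\hat t$ be its $(1-\alpha)$-quantile under $\hat{\mathbb Q}$. Uniformly in $R$,*
$$\mathbb P\{R(\Delta)\le\hat t\}\ge1-\alpha-o(1).$$
*The probability is $1-\alpha+o(1)$ if the level sets of $R$ are Lebesgue-null.*

**Lower bounds.** The restrictions in Theorems 1 and 2 are already needed in rank one.

**Theorem 4 (Sharpness).** *Let $r=1$ and $u^\star=(1,\dots,1)^\top$, and let $\tau>0$ be a sufficiently small constant. In (a)–(c) the noise is Gaussian. In (a), (b) and (d), $\sigma_e^2=\sigma_{\max}^2/w_e$.*

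*(a) If $p=1$ and $s^2\sqrt d=\tau$, the distance in Theorem 1 has lower limit at least $c\tau$.*

*(b) The same holds if $s=1/d$ and $\sqrt d/m=\tau$.*

*(c) Let $\iota_i=1\{i\le d/2\}$ and $\sigma_{ijk}^2=\sigma_{\max}^2(1+\iota_i+\iota_j+\iota_k)/4$. If $\varepsilon\to0$ and $s^2d\to\infty$, then $d_{\rm TV}(x,N(0,\Sigma^\star))\to1$.*

*(d) Let the $\xi_e$ share a fixed law with nonzero third moment. Let $s=d^{-2}$ and $\varepsilon\to0$, and let $P$ select $q$ coordinates with $q/m\to\infty$. Then the distance in Theorem 2 tends to one.*

Part (c) can occur inside the regime (1). There every row is asymptotically centered, while an uncorrected interval for $\sum_i(\iota_i-\frac12)u_i^\star$ has coverage tending to zero.

### 3.3 Back to estimation: fluctuations of the loss

For Gaussian noise and $\varepsilon\to0$,
$$\frac{s^{-2}\|\hat\theta-\theta^\star\|^2-\operatorname{tr}\Sigma^\star}{\sqrt2\,\|\Sigma^\star\|_F}\ \Longrightarrow\ N(0,1).$$
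To see this, use Theorem 1 to replace $x$ by $sb^\star+Z$. Both $s^2\|b^\star\|^2$ and $s\langle b^\star,Z\rangle$ are $o_P(\sqrt d)$, and the ordinary central limit theorem applies to $\|Z\|^2$. The analysis in [CPC23] addresses only the leading order of this loss.

## 4 Prior art

The closest work is [CPC23], which parallels the matrix theory of [CFMY19]. Later papers give normal limits for subspace losses, entries and linear forms in tensor PCA and regression [XZZ22, AZ24], and for linear forms in Tucker and tubal-rank completion [MX24, SLC26]. Given an independent warm start, Ma and Xia [MX24] handle a fixed linear form at nearly linear sample size. Theorem 4 shows that our joint approximation cannot extend to that regime. For matrix factor models with missing data, [HG26] obtains simultaneous intervals by a multiplier bootstrap. These results concern low-dimensional marginals or particular statistics. We know of no earlier total variation approximation for the full estimator in tensor completion.

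For regular parametric models, Portnoy's theory [Por88] asks for a sample size above the squared dimension to approximate the estimator. It reaches the exponent $3/2$ for the likelihood ratio statistic. Here the exponent $3/2$ suffices for the entire law.

Several of our tools are classical. Density formulas for nonlinear least squares and minimum contrast estimators go back to [Paz84, Hou85, Sko90]. They are instances of the Kac–Rice formula, which [BMMN19] used to count critical points in tensor PCA. Our bias is a heteroscedastic analogue of Box's [Box71], and heteroscedastic bias is familiar in PCA [ZCW22]. For general noise we use the Bernoulli-interpolation form of Lindeberg's method from [KY17]. The new step is a Euclidean-norm bound on the gradient of the exact log-density. It needs no leave-one-out construction.

## 5 Analysis

We assume $\varepsilon\le\varepsilon_0$ for a small constant $\varepsilon_0$, since otherwise Theorems 1 and 2 are trivial. Then $d$ is large, $m\ge\sqrt d$ and $s\le d^{-1/4}$.

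### 5.1 Preliminary facts

Put $F=m^{-1/2}(\eta_e)_{e\in\Omega}$, $\xi=(\xi_e)_{e\in\Omega}$ and $V=\operatorname{diag}(v_e)$. Then
$$L(\theta):=\frac{f(\theta)}{6m}=\tfrac12\|F(\theta)-F(\theta^\star)-s\xi\|^2 .$$
Define
$$J_\theta=DF(\theta),\quad K_\theta=J_\theta^\top VJ_\theta,\quad\psi_\theta=J_\theta^\top(F(\theta)-F(\theta^\star)),\quad S_\theta=D\psi_\theta .$$
Let $W(h)=\sum_e\xi_e\nabla^2F_e(h)$, which is linear in $h$. The gradient and Hessian of $L$ are
$$\nabla L(\theta)=\psi_\theta-sJ_\theta^\top\xi,\qquad H_\theta=S_\theta-sW(\theta).$$
We drop the subscript at $\theta=\theta^\star$, and set $A=J^\top J=S$ and
$$\Sigma=A^{-1}KA^{-1},\quad b=A^{-1}\frac1m\sum_{e\in\Omega}Q_e(v_eA^{-1}-\Sigma)a_e,\quad z=A^{-1}J^\top\xi,\quad y_0=K^{-1}J^\top\xi .$$

Let $N_{ij}$ count the $k$ for which the sorted version of $(i,j,k)$ lies in $\Omega$. Put
$$\nu^2=\frac1{m^2}\sum_{i,j}N_{ij}^2,\qquad|h|_*^2=\max_i\frac1m\sum_jN_{ij}\|h_j\|^2 .$$

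**Lemma 2 (The design).** *With probability $1-O(d^{-20})$,*
$$\max_i\sum_jN_{ij}+\sum_iN_{ii}\lesssim m,\quad\max_{i,j}N_{ij}\lesssim\frac m{\sqrt d},\quad\|A-A^\star\|_{S_4}+\|K-K^\star\|_{S_4}\lesssim\frac{d^{1/4}}{\sqrt m}.$$
*Moreover, $\mathbb E\nu^2\le1+d/m$.*

Call such an $\Omega$ *good*. For good $\Omega$, the eigenvalues of $A,K,\Sigma$ are of order one, $\nu\lesssim d^{1/4}$, and
$$|h|_*\lesssim\min\{\|h\|_\infty,\ d^{-1/4}\|h\|\}.\tag{3}$$
An array is *local to $e$* if it vanishes unless all its block indices belong to $e$. For such arrays $X_e$, the degree bound and Cauchy–Schwarz give
$$\Big\|\sum_{e\in\Omega}X_e\Big\|_F^2\lesssim m\sum_{e\in\Omega}\|X_e\|_F^2,\qquad\sum_{e\in\Omega}|h|_e^2\lesssim m\|h\|^2.\tag{4}$$

Except in Lemma 7 and where we average explicitly, we condition on a good $\Omega$ for the rest of this section.

**Lemma 3 (Local estimates).** *Let $\|\theta-\theta^\star\|_\infty\le1$, and let $M_\theta$ be $S_\theta$ or $K_\theta$.*

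*(a) We have $\|J_\theta\|\lesssim1$ and $\|D^2F(\theta)[h,h']\|\lesssim|h|_*\|h'\|$. Also $|h^\top DM_\theta[h']h''|\lesssim|h|_*\|h'\|\|h''\|$, and the seminorm $|\cdot|_*$ may be placed on any one of the three vectors.*

*(b) For fixed $k\ge1$, contracting one index of $D^kM_\theta$ with $h$ gives an array of Frobenius norm $O(\|h\|)$.*

*(c) $\|DM_\theta\|_F\lesssim\nu$.*

*(d) Put $\mathsf t_\theta(B)=(\langle\nabla^2F_e(\theta),B\rangle)_{e\in\Omega}$. Then $\|\mathsf t_\theta(B)\|\lesssim1$ for $B=A^{-1}$ and $B=\Sigma$. The same holds for $B=H^{-1}$ whenever $H\succeq cI$ and $\|H-A\|_F\lesssim d^{1/4}$.*

The noise is controlled through the seminorm
$$
\begin{aligned}
\mathcal N(\xi)={}&\|W(\theta^\star)\|+\sup_{\|h\|\le1}\|W(h)\|_F+d^{-1/2}\sup_{\|h\|_\infty,\|h'\|_\infty\le1}\|W(h)h'\|\\
&+\sum_{h\in\{z,y_0\}}\Big(|h|_*+\frac{\|h\|}{\sqrt d}+\frac{\|h\|_\infty}{\sqrt{\log d}}\Big).
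\end{aligned}
$$

**Lemma 4 (Localization).** *There is a constant $C_1$ such that $\mathbb P\{\mathcal N(\xi)\ge C_1\}\le d^{-20}$ for every vector of independent centered variables with $\psi_2$-norms $O(1)$. Let $\mathcal O=\{\mathcal N<3C_1\}$. For suitable $\rho$ and $\varepsilon_0$, every $\xi\in\mathcal O$ has the following properties. The eigenvalues of $H_\theta$ and $K_\theta$ lie in $[c,C]$ throughout $\mathcal B$. The point $\hat\theta$ lies in the region defined like $\mathcal B$ with $\rho/2$ in place of $\rho$. Finally,*
$$\|x-z\|\lesssim s\sqrt d,\qquad\|x\|\lesssim\sqrt d,\qquad|x|_*\lesssim1.\tag{5}$$

Lemmas 1–4 and Corollary 1 are proved in Appendix A.

### 5.2 Distributional theory for Gaussian noise

The first bound in (5) may diverge, so we cannot simply replace $x$ by $z$. We make this replacement only inside the nonlinear part of the gradient of the log-density. That part carries a further factor $s$, which reduces the cost to $s^2\sqrt d$.

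Let $\zeta\sim N(0,V)$. For $\theta\in\mathcal B$ define
$$y=K_\theta^{-1}\psi_\theta/s,\qquad y'=K_\theta^{-1}J_\theta^\top\zeta,\qquad\Xi(\theta,\zeta)=\zeta+VJ_\theta(y-y').$$
Gaussian regression shows that $\Xi$ has the law of $\xi$ given $\nabla L(\theta)=0$, and that $\Xi$ is independent of $y'\sim N(0,K_\theta^{-1})$. If $\Xi\in\mathcal O$, the estimator computed with noise $\Xi$ equals $\theta$. On this event put
$$\ell(\theta,\zeta)=-\frac{\psi_\theta^\top K_\theta^{-1}\psi_\theta}{2s^2}-\frac12\log\det(2\pi s^2K_\theta)+\log\det H_\theta,$$
where $H_\theta$ is evaluated at noise $\Xi$.

**Lemma 5 (Kac–Rice formula).** *For every nonnegative Borel function $\Phi$ vanishing outside $\mathcal O$,*
$$\mathbb E\,\Phi(\xi)=\int_{\mathcal B}\mathbb E_\zeta\big[\Phi(\Xi)\,e^{\ell}\big]\,d\theta.$$

**Lemma 6 (The gradient of the log-density).** *There is a Borel map $\mathcal S:\mathcal O\to\mathbb R^{dr}$ such that, whenever $\Xi\in\mathcal O$,*
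$$\|sD_\theta\Xi\|+s^{-1}\|s\nabla_\theta\ell-\mathcal S(\Xi)\|\lesssim1+\|y'\|/\sqrt d.\tag{6}$$
*Moreover,*
$$\mathbb E\big[1_{\mathcal O}\,\|\mathcal S(\xi)+\Sigma^{-1}(x-sb)\|\big]\lesssim s^2\sqrt d+s\nu+s.\tag{7}$$

**Lemma 7 (Averaging over the design).** *Let $\mathbb E_g$ denote expectation over $\Omega$ conditioned on being good. Then $\mathbb E_g\|b-b^\star\|\lesssim\sqrt{d/m}$. The mixture $\mathbb E_gN(0,\Sigma)$ is within $O(\sqrt d/m)$ of $N(0,\Sigma^\star)$ in total variation.*

These lemmas are proved in Appendix B.

**Proof of Theorem 1.** Let $\omega=\min\{1,(2-\mathcal N/C_1)_+\}$. This function is $C$-Lipschitz, by the proof of Lemma 4. By Lemma 5, the measure $\mathbb E[\omega(\xi)1\{\hat\theta\in\cdot\}]$ has density
$$\mathsf p(\theta)=\mathbb E_\zeta[\omega(\Xi)e^\ell]$$
on $\mathcal B$, and mass at least $1-d^{-20}$. The integrand is Lipschitz in $\theta$, with a constant polynomial in $\|\zeta\|$, and it vanishes near $\partial\mathcal B$. So $\mathsf p$, extended by zero, is Lipschitz and may be differentiated under the expectation almost everywhere.

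Let $\mathsf g$ be the density of $N(\theta^\star+s^2b,s^2\Sigma)$. Pisier's inequality [Pis86] states that $\mathbb E|\phi(G)-\mathbb E\phi(G)|\le\sqrt{\pi/2}\,\mathbb E\|\nabla\phi(G)\|$ for Lipschitz $\phi$ and a standard Gaussian $G$ of any dimension. Apply it to $\mathsf p/\mathsf g$ after an affine change of variables. With $x=(\theta-\theta^\star)/s$, this gives
$$
\begin{aligned}
\Big\|\mathsf p-\mathsf g\textstyle\int\mathsf p\Big\|_{L^1}&\lesssim\int\|s\nabla\mathsf p+\Sigma^{-1}(x-sb)\,\mathsf p\|\,d\theta\\
&\lesssim\int_{\mathcal B}\mathbb E_\zeta\Big[e^\ell\Big(\omega(\Xi)\,\|s\nabla_\theta\ell+\Sigma^{-1}(x-sb)\|+1_{\{C_1\le\mathcal N(\Xi)\le2C_1\}}\|sD_\theta\Xi\|\Big)\Big]d\theta.
\end{aligned}
$$
Insert (6). For fixed $\theta$, the factor $e^\ell$ is a function of $\Xi$, which is independent of $y'$. We may therefore integrate out $y'$, using $\mathbb E\|y'\|\lesssim\sqrt d$. Lemma 5 turns what remains into an expectation over $\xi$. By (7),
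$$d_{\rm TV}\big(\operatorname{Law}(x\mid\Omega),\ N(sb,\Sigma)\big)\lesssim s^2\sqrt d+s\nu+s+d^{-20}.\tag{8}$$

Changing the mean from $sb$ to $sb^\star$ costs $O(s\|b-b^\star\|)$. Averaging over $\Omega$ with Lemmas 2 and 7 gives the bound
$$C\big(s^2\sqrt d+s\sqrt{d/m}+\sqrt d/m+s\big).$$
Since $2s\sqrt{d/m}\le\varepsilon$, the theorem follows. ∎

### 5.3 Distributional theory for general noise

Call a family of arrays $(X_e)_{e\in\Omega}$ *regular* if $\max_e\|X_e\|_F\lesssim1$ and $\|\sum_ec_eX_e\|_F\lesssim\sqrt m\,\|c\|$ for every vector $c$. On $\mathcal O$, the implicit function theorem makes $x$ a smooth function of $\xi$. Write $\partial_e=\partial/\partial\xi_e$.

**Lemma 8.** *Termwise tensor products of regular families are regular. For $\xi\in\mathcal O$ and $1\le k\le6$, the family $(s^{1-k}m^{k/2}\partial_e^kx)_e$ is regular.*

**Proof of Theorem 2.** We may assume $\varepsilon\le\delta^4$. Fix a Borel set $\mathcal A\subseteq\mathbb R^q$, and put $\phi(u)=\mathbb P\{u+\delta G\in\mathcal A\}$ and $\Psi(\xi)=\phi(Px(\xi))$. Bessel's inequality for Hermite polynomials gives $\|\nabla^j\phi\|_F\le\sqrt{j!}\,\delta^{-j}$.

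*Derivative bounds.* On $\mathcal O$, the derivative $\partial_e^k\Psi$ is a bounded combination of terms
$$\langle\nabla^j\phi,\ P\partial_e^{k_1}x\otimes\cdots\otimes P\partial_e^{k_j}x\rangle,\qquad k_1+\dots+k_j=k.$$
Lemma 8 gives $|\partial_e^k\Psi|\lesssim\delta^{-k}m^{-k/2}$ for $k\le6$. Since $|\Omega|\lesssim md$, it also shows that the sum of one such term over $e$, with bounded weights, is
$$O\big(\delta^{-j}s^{k-j}\sqrt d\,m^{1-k/2}\big).\tag{9}$$
For $k\in\{3,4,5\}$ this is $O(\delta^{-4}\varepsilon)$, except when $k=j=3$. In that case let $X=[P\partial_ex]_e$, which has rank at most $q$ and norm $O(1)$. For $|c_e|\le\gamma$,
$$\Big\|\sum_ec_e(P\partial_ex)^{\otimes3}\Big\|_F^2\le\gamma^2\sum_{e,e'}|(X^\top X)_{ee'}|^3\lesssim\frac{\gamma^2}m\|X^\top X\|_F^2\lesssim\frac{\gamma^2q}m.\tag{10}$$

*Interpolation.* Let $\mu_e^1$ be the law of $\xi_e$, let $\mu_e^0=N(0,v_e)$, and put $\mu_e^t=t\mu_e^1+(1-t)\mu_e^0$. Let $\xi^t$ have law $\bigotimes_e\mu_e^t$. Write $\varphi_e(u)$ for $\Psi(\xi^t)$ with coordinate $e$ set to $u$. Then
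$$\frac d{dt}\mathbb E\Psi(\xi^t)=\sum_e\mathbb E\int\varphi_e\,d(\mu_e^1-\mu_e^0).$$
The two laws share their first two moments. Solving a triangular system on $u^3,u^4,u^5$ gives bounded deterministic $c_{k,e}$, with $c_{3,e}=\mathbb E\xi_e^3/6$, such that
$$\int\varphi\,d(\mu_e^1-\mu_e^0)=\sum_{k=3}^5c_{k,e}\int\varphi^{(k)}d\mu_e^t$$
for every polynomial $\varphi$ of degree at most five.

With probability at least $1-d^{-20}$, the vector $\xi^t$ with coordinate $e$ set to zero has $\mathcal N<C_1$. A coordinate unit vector has $\mathcal N\lesssim m^{-1/2}$. So on this event the noise stays in $\mathcal O$ for all $|u|\le\log d$.

Apply the last identity to the degree-five Taylor polynomial of $\varphi_e$ at zero. The Taylor remainders on both sides contribute $O(\delta^{-6}m^{-3})$. So do the exceptional event and the sub-Gaussian tails beyond $\log d$. Summing over $e$,
$$\frac d{dt}\mathbb E\Psi(\xi^t)=\sum_{k=3}^5\mathbb E\Big[1_{\mathcal O}\sum_ec_{k,e}\,\partial_e^k\Psi(\xi^t)\Big]+O\Big(\frac d{\delta^6m^2}\Big).$$
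By (9) and (10), the right side is $O(\delta^{-3}\gamma\sqrt{q/m}+\delta^{-4}\varepsilon)$. Integrate over $t$, average over $\Omega$, and apply Theorem 1 at $t=0$. ∎

Theorems 3 and 4 are proved in Appendices C and D.

## 6 Discussion

Under Gaussian noise, the hypotheses previously used for one row already determine the law of the whole estimate. Three limitations remain.

- We keep the rank and incoherence bounded, whereas [CPC23] also has a rowwise result in which they grow.
- Outside the hypotheses of [CLPC22], our theorems describe the local minimizer near the truth and make no claim about finding it.
- Theorem 4 concerns the covariance $\Sigma^\star$. Whether a corrected covariance permits larger noise is left open.

## Appendix A. Proof of auxiliary lemmas: preliminary facts

### A.1 Proof of Lemma 1

We have $h^\top A^\star h=\|DT(\theta^\star)[h]\|_F^2/(3d^2)$, where the norm is that of the full tensor. At a matrix $O$ with orthonormal columns $o_l$, a direction with columns $h^{(l)}$ gives
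$$\|DT(O)[h]\|_F^2=3\|h\|^2+6\sum_l\langle h^{(l)},o_l\rangle^2\asymp\|h\|^2.$$
Write $U^\star=\sqrt d\,BO$, where $B\in\mathbb R^{d\times d}$ has singular values of order one. Then $DT(U^\star)[h]=d\,B^{\otimes3}DT(O)[B^{-1}h]$. This bounds the spectrum of $A^\star$, and $v_e\asymp1$ gives the other two spectra.

Put $g_{ij}=\theta_i^\star\odot\theta_j^\star$, $\Gamma=\sum_{i,j}g_{ij}g_{ij}^\top$ and $\Gamma_k=\sum_{i,j}\sigma_{ijk}^2g_{ij}g_{ij}^\top$. Up to entrywise errors $O(1/d)$, the matrices $A^\star$ and $K^\star$ are block diagonal, with blocks $\Gamma/d^2$ and $2\Gamma_k/(d\sigma_{\max})^2$ respectively. This structure is preserved by products. It is also preserved by well-conditioned inversion, because
$$(\Lambda+B)^{-1}=\Lambda^{-1}-\Lambda^{-1}B\Lambda^{-1}+\Lambda^{-1}B(\Lambda+B)^{-1}B\Lambda^{-1}.$$
So the $k$-th diagonal block of $s^2\Sigma^\star$ is $\frac2p\Gamma^{-1}\Gamma_k\Gamma^{-1}+O(s^2/d)$, and its leading term is the covariance in [CPC23]. The absolute row sums of $A^{\star-1}$ are bounded, which gives $\|b^\star\|_\infty\lesssim1$.

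With equal variances, $v_e=2$ unless $e$ has a repeated index. Each index lies in $O(d)$ such triples. Hence $\|\Sigma^\star-2A^{\star-1}\|\lesssim1/d$, and each block of $A^\star b^\star$ is $O(1/d)$. ∎

### A.2 Proof of Lemma 2

The degrees and $\sum_iN_{ii}$ are binomial with means of order $m\ge\sqrt d$, so Chernoff's bound applies. Each $N_{ij}$ is binomial with mean $m/d$. This gives the bound on $\mathbb E\nu^2$. It also gives $\mathbb P\{N_{ij}\ge t\}\le(3m/(dt))^t$, and we take $t=Cm/\sqrt d$.

Write $K-K^\star=\sum_{e\in\mathcal I}X_e$ with $X_e=(\chi_e-p)v_ea_ea_e^\top/m$. Since $\sum_e\mathbb EX_e^2\preceq CI/m$,
$$\mathbb E\operatorname{tr}\Big(\sum_eX_e\Big)^4\le3\operatorname{tr}\Big(\sum_e\mathbb EX_e^2\Big)^2+\sum_e\mathbb E\operatorname{tr}X_e^4\lesssim d/m^2.$$
For deterministic $B$,
$$|\langle X_e,B\rangle|\lesssim\|B\|_F/m,\qquad\sum_e\mathbb E\langle X_e,B\rangle^2\lesssim\|B\|_F^2/m.\tag{11}$$

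We use Talagrand's inequality [KR05]. Let $Y$ be a supremum of sums of independent centered variables, where each summand is bounded by $\beta$ and each sum has variance at most $\varsigma^2$. Then $Y\le2\mathbb EY+C(\varsigma\sqrt t+\beta t)$ with probability at least $1-e^{-t}$.

The $S_4$-norm is such a supremum over matrices with $\|B\|_F\le\|B\|_{S_{4/3}}\le1$. Taking $t=\sqrt d$ proves the claim for $K$. Setting $v_e=1$ proves it for $A$. ∎

### A.3 Proof of Lemma 3

Each $\eta_e$ is linear in each of its three slots. So $D^2\eta_e[h,h']$ pairs $h$ and $h'$ only in different slots. For distinct slots $\alpha,\beta$,
$$\frac1m\sum_{e\in\Omega}\|h_{e_\alpha}\|^2\|h'_{e_\beta}\|^2\le\frac1m\sum_{i,j}N_{ij}\|h_j\|^2\|h'_i\|^2\le|h|_*^2\|h'\|^2.\tag{12}$$
Together with (4), this gives the bounds on $J_\theta$ and $D^2F$.

Every term of $DM_\theta$ contains a second or third derivative of $\eta_e$. Hence $h^\top DM_\theta[h']h''$ is $m^{-1}$ times a sum, over $e$, of boundedly many trilinear monomials with bounded coefficients. In no monomial are the three slots all equal. Whichever vector we choose, another one therefore occupies a different slot. Cauchy–Schwarz, (12) and (4) finish (a).

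Part (b) follows from (4).

For (c), monomials with three different slots contribute $O(\chi_e/m)$ to the blocks indexed by permutations of $e$. Those with two equal slots contribute $O(N_{ij}/m)$ to the blocks indexed by permutations of $(i,i,j)$. Now use $|\Omega|\le\sum_{i,j}N_{ij}^2$.

For (d), let $B^{\rm off}$ be the off-diagonal block part of $B$. Then
$$\|\mathsf t_\theta(B)\|^2\lesssim\frac1m\sum_{i,j}N_{ij}\|B_{ij}\|_F^2\lesssim\|B\|^2+d^{-1/2}\|B^{\rm off}\|_F^2.$$
The off-diagonal parts of $A$ and $K$ have Frobenius norm $O(\nu)=O(d^{1/4})$, and that of $H$ is also $O(d^{1/4})$. Comparing each matrix with its block-diagonal part shows that the same bound holds for $A^{-1}$, $H^{-1}$ and $\Sigma$. ∎

### A.4 Proof of Lemma 4

*The tail bound.* First let $\xi$ be standard Gaussian. We use [BvH16, Theorem 3.1]: an $n\times n'$ matrix $X$ with independent $N(0,b_{ij}^2)$ entries satisfies
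$$\mathbb E\|X\|\lesssim\max_i\Big(\sum_jb_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_ib_{ij}^2\Big)^{1/2}+\max_{i,j}|b_{ij}|\sqrt{\log(n\wedge n')}.$$
Split $W$ according to the factor $l$ and the ordering of the three slots. This writes $W(\theta^\star)$ as a sum of $6r$ matrices with independent entries of variance $O(N_{ij}/m)$. It likewise splits the map $h\mapsto W(h)$ into $d^2\times d$ matrices with independent entries of variance $O(\chi_e/m)$. So the first two terms of $\mathcal N$ have bounded means. Their Lipschitz constants in $\xi$ are $O(d^{-1/4})$ and $O(m^{-1/2})$.

For the third term it suffices to consider the $4^{dr}$ pairs of sign vectors $h,h'$. For each pair, $\|W(h)h'\|$ has mean $O(\sqrt d)$ and is $O(1)$-Lipschitz, by (4). A union bound shows that the third term has bounded mean. It is $O(d^{-1/2})$-Lipschitz.

The maps $\xi\mapsto z$ and $\xi\mapsto y_0$ have bounded operator norm. Each of the $d$ seminorms in the maximum defining $|\cdot|_*$ has bounded mean and is $O(d^{-1/4})$-Lipschitz. The Euclidean and maximum norms obey the usual Gaussian bounds.

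Altogether $\mathbb E\mathcal N\lesssim1$ and $\mathcal N$ is $O(1/\sqrt{\log d})$-Lipschitz. Gaussian concentration gives $(\mathbb E\mathcal N^{\log d})^{1/\log d}\lesssim1$.

For independent centered sub-Gaussian coordinates, every moment of a seminorm is at most the corresponding moment for a constant multiple of a standard Gaussian vector. This follows from symmetrization and the comparison principle [LT91, Lemma 4.6]. Markov's inequality now gives the tail bound.

*Localization.* Let $\xi\in\mathcal O$. For $\theta\in\mathcal B$, Lemma 3(a) gives $\|S_\theta-A\|+\|K_\theta-K\|\lesssim\rho$. Also $s\|W(\theta)\|\lesssim s+s\|\theta-\theta^\star\|\le s+\rho$. The eigenvalue claims follow once $\rho$, and then $\varepsilon_0$, are small enough.

The point $\theta^\star+sz$ lies in $\mathcal B$. Since $\nabla L(\theta^\star)=-sAz$,
$$\nabla L(\theta^\star+sz)=s\int_0^1\big(S_{\theta^\star+tsz}-A-sW(\theta^\star)-ts^2W(z)\big)z\,dt.$$
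The definition of $\mathcal N$ and Lemma 3(a) bound its norm by $Cs(s\sqrt d+s^2\sqrt d\log d)\lesssim s^2\sqrt d$. Strong convexity on $\mathcal B$ then gives $\|x-z\|\lesssim s\sqrt d$. The rest of (5) follows from (3).

Finally, for small $\varepsilon_0$,
$$\|\hat\theta-\theta^\star\|_\infty\le C(s\sqrt{\log d}+\varepsilon)\le\rho/2,\qquad\|\hat\theta-\theta^\star\|\le Cs\sqrt d\le\rho/(2s).\qquad∎$$

### A.5 Proof of Corollary 1

In our normalization, [CLPC22, Theorem 2.4] states the following. With probability at least $1-\beta$, for a constant $\rho_0<1$,
$$\min_\Pi\|U^t\Pi-U^\star\|_\infty\lesssim\rho_0^t+s\sqrt{\log d}\qquad\text{for all }t\le d^5.$$
By (1), the aligned iterate lies in $\mathcal B$ for $C\log d\le t\le d^5$. By Lemma 4, each step from there contracts the distance to $\hat\theta$ by a factor $1-c$. The alignment cannot change, because distinct column permutations of $U^\star$ are at distance at least $c\sqrt d$.

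The iterates therefore enter the Euclidean ball of radius $\rho/2$ about $\hat\theta$. This ball lies in $\mathcal B$, so the contraction continues for all $t$. A maximal coupling in Theorem 1 gives $\hat\theta=\theta^\star+s^2b^\star+sZ$ with probability $1-o(1)$. ∎

## Appendix B. Proof of auxiliary lemmas: distributional theory

### B.1 Proof of Lemma 5

It suffices to treat continuous $\Phi$ with compact support in $\mathcal O$. Let $k_a$ be the uniform density on the centered ball of radius $a$ in $\mathbb R^{dr}$. For $\xi\in\mathcal O$, the map $\nabla L$ is a diffeomorphism from the interior of $\mathcal B$ onto an open set containing zero. Hence $\int_{\mathcal B}k_a(\nabla L(\theta))\det H_\theta\,d\theta$ is at most one and tends to one as $a\to0$.

Multiply by $\Phi(\xi)$, take expectations, and condition on $\nabla L(\theta)\sim N(\psi_\theta,s^2K_\theta)$. Its density and the conditional expectation of $\Phi(\xi)\det H_\theta$ are bounded, and continuous in the conditioning value. Letting $a\to0$ gives the formula. ∎

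### B.2 Proof of Lemma 6

**Step 1: basic bounds.** Let $\xi\in\mathcal O$ and $\theta=\hat\theta(\xi)$. Put $\tilde S=\int_0^1S_{\theta^\star+tsx}\,dt$, so that $K_\theta y=\tilde Sx$. By Lemma 3(a) and (5), $\|\tilde S-A\|+\|K_\theta-K\|\lesssim s$. Since $Ky_0=Az$,
$$\|y-y_0\|\lesssim s\sqrt d,\qquad\|y\|\lesssim\sqrt d,\qquad|y|_*\lesssim1.\tag{13}$$
Lemma 3(b) and the definition of $\mathcal N$ also give
$$\|K_\theta-K\|_F+\|H_\theta-A\|_F\lesssim s\sqrt d.\tag{14}$$

**Step 2: differentiation.** Direct differentiation gives $s\nabla_\theta\ell=\mathcal S-s\,(sD_\theta\Xi)^\top\mathsf t_\theta(H_\theta^{-1})$, where
$$\mathcal S=-S_\theta y+\frac s2\,y^\top DK_\theta[\cdot]y-\frac s2\operatorname{tr}\big(K_\theta^{-1}DK_\theta[\cdot]\big)+s\operatorname{tr}\big(H_\theta^{-1}(DS_\theta[\cdot]-sW(\cdot))\big).\tag{15}$$
Here the noise is $\Xi$ and $\theta=\hat\theta(\Xi)$, so $\mathcal S$ is a function of $\Xi$ alone.

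For a unit vector $h$, the definition of $\Xi$ gives
$$sD_\theta\Xi[h]=u+VJ_\theta w,\qquad u=sVD^2F(\theta)[h,y-y'],$$
for some vector $w$. By Lemma 3(a) and (3), $\|u\|\lesssim sd^{-1/4}\|y-y'\|\lesssim1+\|y'\|/\sqrt d$.

Differentiating the identity $sJ_\theta^\top\Xi=\psi_\theta$ gives $J_\theta^\top u+K_\theta w=H_\theta h$. Hence $\|w\|\lesssim1+\|u\|$. Lemma 3(d) and (14) give $\|\mathsf t_\theta(H_\theta^{-1})\|\lesssim1$, which proves (6).

**Step 3: the first term of (15).** Write $X\approx Y$ if $\mathbb E[1_{\mathcal O}\|X-Y\|]\lesssim s^2\sqrt d+s\nu+s$. Since $\Sigma^{-1}=AK^{-1}A$ and $K_\theta y=\tilde Sx$,
$$S_\theta y-\Sigma^{-1}x=(S_\theta-A)y+AK^{-1}\big[(\tilde S-A)x-(K_\theta-K)y\big].$$
Let $M\in\{S,K\}$ and $t\in[0,1]$, and let $(h,h_0)$ be $(x,z)$ or $(y,y_0)$. We claim that
$$(M_{\theta^\star+tsx}-M)h\approx(M_{\theta^\star+tsz}-M)h_0\approx ts\,DM[z]h_0\approx ts\,\mathbb E\,DM[z]h_0.$$
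The three errors are bounded as follows.

- By Lemma 3(a), (5) and (13), the first is at most $Cs(|x|_*\|h-h_0\|+\|x-z\|\,|h_0|_*)\lesssim s^2\sqrt d$.
- Each coordinate of the second is $m^{-1}$ times a sum of $O(m)$ Gaussian polynomials of $L^2$-norm $O(s^2)$. Its expected Euclidean norm is therefore $O(s^2\sqrt d)$.
- The pair $(z,h_0)$ is centered Gaussian with bounded covariance, so $\operatorname{Var}(z^\top Bh_0)\lesssim\|B\|_F^2$ for every $B$. Summing over coordinates and using Lemma 3(c) bounds the third by $Cs\nu$.

Consequently,
$$S_\theta y-\Sigma^{-1}x\approx s\,\mathbb E\,DS[z]y_0+sAK^{-1}\,\mathbb E\big(\tfrac12DS[z]z-DK[z]y_0\big).\tag{16}$$

**Step 4: the other terms.** In $y^\top DK_\theta[\cdot]y$, replacing $y$ by $y_0$ costs $O(s\sqrt d)$, by Lemma 3(a) and (13). The $e$-th summand of $DM_\theta-DM$ is $O(s|x|_e/m)$. So by (4), replacing $DK_\theta$ by $DK$ then costs at most
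$$Cs\Big(\frac1m\sum_e|z|_e^2|y_0|_e^4\Big)^{1/2}+Cs\|y_0\|_\infty^2\|x-z\|.$$
Its expectation on $\mathcal O$ is $O(s\sqrt d)$, since $s\log d\lesssim1$. The variance bound of Step 3 and $\mathbb Ey_0y_0^\top=K^{-1}$ yield
$$s\,y^\top DK_\theta[\cdot]y\approx s\operatorname{tr}(K^{-1}DK[\cdot]).$$

In the two traces of (15), replace $K_\theta^{-1},H_\theta^{-1}$ by $K^{-1},A^{-1}$, and $DM_\theta$ by $DM$. Each replacement changes the trace vector by $O(s\sqrt d)$, by (14), Lemma 3(b) and (4). Also $\|s\operatorname{tr}(H_\theta^{-1}W(\cdot))\|\lesssim s\|H_\theta^{-1}\|_F\lesssim s\sqrt d$.

Thus, up to $\approx$, the second and third terms of (15) cancel, and the fourth is $s\operatorname{tr}(A^{-1}DS[\cdot])$. The array $DS$ is fully symmetric and $\mathbb Ezy_0^\top=A^{-1}$. So the fourth term cancels the contribution of $s\,\mathbb E\,DS[z]y_0$ in (16). We are left with
$$\mathcal S+\Sigma^{-1}x\approx sAK^{-1}\,\mathbb E\big(DK[z]y_0-\tfrac12DS[z]z\big).$$

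**Step 5: the bias.** Using also $\mathbb Ezz^\top=\Sigma$, we compute
$$
\begin{aligned}
\mathbb E\,DK[z]y_0&=\frac1m\sum_{e\in\Omega}v_eQ_eA^{-1}a_e+J^\top V\mathsf t(A^{-1}),\\
\tfrac12\mathbb E\,DS[z]z&=\frac1m\sum_{e\in\Omega}Q_e\Sigma a_e+\tfrac12J^\top\mathsf t(\Sigma).
\end{aligned}
$$
By Lemma 3(d), their difference is $Ab$ plus a vector of bounded norm. Hence $\mathcal S+\Sigma^{-1}x\approx s\Sigma^{-1}b$, which is (7). ∎

### B.3 Proof of Lemma 7

*The mean.* Write $A(b-b^\star)=(Ab-A^\star b^\star)-(A-A^\star)b^\star$. In the sum defining $Ab$, replace $A^{-1},\Sigma$ by $A^{\star-1},\Sigma^\star$. By (4) and Lemma 2, the cost is at most $C(\|A-A^\star\|_F+\|K-K^\star\|_F)\lesssim\sqrt{d/m}$. What remains has the form $m^{-1}\sum_e(\chi_e-p)h_e$ with deterministic $\|h_e\|\lesssim1$. Its second moment is $O(d/m)$.

*The mixture.* We use the second-moment method. Put $M=\Sigma^{\star-1/2}\Sigma\Sigma^{\star-1/2}-I=M_1+M_2$, where $M_1$ is the part linear in $(A-A^\star,K-K^\star)$. On good designs, the resolvent expansion and Hölder's inequality for Schatten norms give
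$$\|M\|_{S_4}^2+\|M_2\|_F\lesssim\sqrt d/m,\qquad\|M\|_F\lesssim\sqrt{d/m}.$$

Let primes denote an independent copy. The $\chi^2$-divergence of the mixture from $N(0,\Sigma^\star)$ satisfies $1+\chi^2=\mathbb E_g\det(I-MM')^{-1/2}$. For $\|B\|\le1/2$ we have $-\log\det(I-B)\le\operatorname{tr}B+\|B\|_F^2$. Therefore
$$1+\chi^2\le e^{Cd/m^2}\,\mathbb E_g\exp\big(\tfrac12\langle M_1,M'\rangle+\tfrac12\langle M_2,M_1'\rangle\big).$$

Take a deterministic $B$ with $\|B\|_F\lesssim\sqrt{d/m}$. By (11), under the unconditioned design $\langle M_1,B\rangle$ is a sum of independent centered terms of size $O(1)$ and total variance $O(d/m^2)$. So $\mathbb Ee^{\langle M_1,B\rangle}\le e^{Cd/m^2}$.

Apply Cauchy–Schwarz to the bound on $1+\chi^2$. Use the last estimate with $B=M'$ in one factor, and with $B=M_2$ and the copies exchanged in the other. Removing the conditioning costs a factor $1+O(d^{-20})$. Hence $\chi^2\lesssim d/m^2$, and $d_{\rm TV}\le\sqrt{\chi^2}$ finishes the proof. ∎

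### B.4 Proof of Lemma 8

The Gram matrix of $(X_e\otimes X'_e)_e$ is the Hadamard product of the two Gram matrices. For positive semidefinite matrices, $\|\Gamma\odot\Gamma'\|\le\|\Gamma\|\max_e\Gamma'_{ee}$. This proves the first claim.

Regularity is also preserved by finite sums and by applying a common bounded linear map. By (4), a bounded family whose $e$-th member is local to $e$ is regular.

Increase $\xi_e$ by $t\sqrt m/s$. The resulting estimate solves $\nabla L(\theta(t))=t\nabla\eta_e(\theta(t))$. Its $k$-th derivative at zero is $\theta_e^{(k)}=s^{1-k}m^{k/2}\partial_e^kx$. Differentiating the equation $k$ times expresses $H_{\hat\theta}\theta_e^{(k)}$ as a bounded combination of
$$\frac{d^{k-1}}{dt^{k-1}}\nabla\eta_e(\theta(t))\Big|_{t=0}\qquad\text{and}\qquad\nabla^{j+1}L(\hat\theta)\big[\theta_e^{(k_1)}\otimes\cdots\otimes\theta_e^{(k_j)}\big],$$
where $j\ge2$ and $k_1+\dots+k_j=k$.

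By induction, the first family is bounded and local, and the tensor products in the second are regular. The map $\nabla^{j+1}L(\hat\theta)$ is bounded from Frobenius norm to Euclidean norm, by Lemma 3(b) and the second term of $\mathcal N$. Since $\|H_{\hat\theta}^{-1}\|\lesssim1$, the induction closes. ∎

## Appendix C. Proof of the validity of confidence regions (Theorem 3)

We use a standard consequence of Pinsker's inequality. If $\Sigma_1\succeq cI$, then
$$d_{\rm TV}\big(N(\mu_1,\Sigma_1),N(\mu_2,\Sigma_2)\big)\lesssim\|\mu_1-\mu_2\|+\|\Sigma_1-\Sigma_2\|_F.\tag{17}$$

**Case (a).** By Theorem 1 and Lemma 1, we may couple $x$ to equal $Z\sim N(0,2A^{\star-1})$ with probability $1-o(1)$.

Expand $A^\star(\theta^\star+sZ)-A^\star$. Its linear term has expected Frobenius norm $O(s)$, by Lemma 3(c) with $p=1$ and $V=I$. The remainder has diagonal blocks of $L^2$-norm $O(s^2)$ and off-diagonal blocks of $L^2$-norm $O(s^2/d)$. Hence $\|A^\star(\hat\theta)-A^\star\|_F=o_P(1)$.

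Strong convexity gives $0\le L(\theta^\star)-L(\hat\theta)\lesssim\|sAz\|^2\lesssim s^2d$. Therefore
$$\frac{\hat\sigma^2}{\sigma_{\max}^2}=\frac{3\|\xi\|^2+O_P(d)}{\sum_{e\in\Omega}w_e}=1+O_P\Big(\frac1{\sqrt{md}}+\frac1m\Big)=1+o_P(d^{-1/2}).$$
Now (17) gives the claim.

**Case (b).** Put $\varrho=(s+m^{-1/2})\sqrt{\log d}$. With probability $1-o(1)$, Theorem 1 gives $\|x\|_\infty\lesssim\sqrt{\log d}$, and Bernstein's inequality gives $\max_i\sum_{e\in\Omega,\,e\ni i}(1+\xi_e^2)\lesssim m$. On this event $|\hat\xi_e-\xi_e|\lesssim\sqrt{\log d/m}$.

Replace $(\hat\theta,\hat\xi_e)$ by $(\theta^\star,\xi_e)$ in the plug-in matrices $\hat A$ and $\hat K$. Each summand changes by $O(\varrho(1+\xi_e^2)/m)$. Bounding absolute row sums shows that the matrices change by $O(\varrho)$ in operator norm.

The resulting sums of independent matrices have means $A^\star$ and $K^\star$, and variance parameters $O(1/m)$. After truncation at $|\xi_e|\le\log d$, the matrix Bernstein inequality bounds their deviations by $O_P(\sqrt{\log d/m})$. Thus
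$$\|\hat A^{-1}-A^{\star-1}\|+\|\hat\Sigma-\Sigma^\star\|=O_P(\varrho).$$

By the same termwise comparison, $\hat A\hat b$ is within $O_P(\varrho\sqrt d)$ of $m^{-1}\sum_{e\in\Omega}Q_e(\xi_e^2A^{\star-1}-\Sigma^\star)a_e$. This sum has mean $A^\star b^\star$ and total variance $O(d/m)$. Hence $\|\hat b-b^\star\|=O_P(\varrho\sqrt d)$.

By (17), the total variation distance is $O_P(s\varrho\sqrt d+\varrho\sqrt q)$. This is $o_P(1)$, because $\varrho^2\sqrt d\le2\varepsilon\log d$.

**Coverage.** Choose $a_d\to0$ such that the distance is at most $a_d$ with probability at least $1-a_d$. On that event, $\hat t$ lies between the true quantiles of $R(\Delta)$ at levels $1-\alpha\pm a_d$. Both coverage statements follow. In the second, the atoms of $R(\Delta)$ have mass at most $a_d$. ∎

## Appendix D. Proof of lower bounds (Theorem 4)

Let $u=u^\star/\sqrt d$. Then $A^\star=I+2uu^\top$. In (a), (b) and (d) we have $v_e\equiv1/3$. Hence $b=b^\star=0$, $\Sigma=A^{-1}/3$ and $\Sigma^\star=A^{\star-1}/3$.

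**Part (a).** Put $a=s/\sqrt3\asymp d^{-1/4}$. Then $d^{-3/2}T^{\rm obs}=u^{\otimes3}+aY$, where the symmetric tensor $Y$ has density proportional to $\exp(-d\|Y\|_F^2/6)$. This law is orthogonally invariant, and a net argument shows that $Y$ has injective norm $O_P(1)$.

Let $g$, $\Gamma$ and $Y_\perp$ be the restrictions to $u^\perp$ of $Y(u,u,\cdot)$, $Y(u,\cdot,\cdot)$ and $Y$. They are independent. Moreover $d\|g\|^2\sim\chi^2_{d-1}$, and $\Gamma$ is a GOE matrix with off-diagonal variance $1/(2d)$.

By (5), we can write $\hat\theta/\sqrt d=\kappa(u+h)$ with $h\perp u$ and $|\kappa-1|+\|h\|=O_P(a)$. Put $\lambda=\kappa^3(1+\|h\|^2)^2$. The stationarity equations are
$$\lambda=1+a\big(Y(u,u,u)+2g^\top h+h^\top\Gamma h\big),\qquad\lambda h=a\big(g+2\Gamma h+Y_\perp(h,h,\cdot)\big).$$
Successive substitution gives $\lambda=1+2a^2+O_P(a^3)$, $\kappa=1+O_P(a^3)$ and
$$h/a=(1-2a^2)g+2a\Gamma g+4a^2\Gamma^2g+a^2Y_\perp(g,g,\cdot)+O_P(a^3).$$
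Now $\|\Gamma g\|^2\to1/2$ in probability, while $g^\top\Gamma g$ and $Y_\perp(g,g,g)$ are $O_P(d^{-1/2})$. Hence $\|h/a\|^2=\|g\|^2+2a^2+o_P(a^2)$. The component of $x$ orthogonal to $u$ therefore satisfies
$$(3\|x_\perp\|^2-d)/\sqrt{2d}\ \Longrightarrow\ N(\sqrt2\,\tau/3,\,1).$$
Under $N(0,\Sigma^\star)$ the limit is $N(0,1)$, which proves (a).

**Part (b).** By (8), we may replace $x$ by a vector with conditional law $N(0,A^{-1}/3)$. Put $B=A^{\star-1/2}(A-A^\star)A^{\star-1/2}$. For small $\tau$ we have $\|B\|\le1/2$ on good designs. Then $3x^\top A^\star x$ has the law of $G^\top(I+B)^{-1}G$, with $G$ standard Gaussian, and
$$\operatorname{tr}(I+B)^{-1}\ge d-\operatorname{tr}B+\tfrac12\|B\|_F^2.$$
By (11), $\operatorname{tr}B=O_P(\sqrt{d/m})$.

Write $A-A^\star=\sum_eX_e$ as in A.2, with $v_e=1$. With probability tending to one, $\sum_e\|X_e\|_F^2\ge c|\Omega|/m^2\ge cd/m$. The cross term $\sum_{e\ne e'}\langle X_e,X_{e'}\rangle$ is centered. Only $O(d^5)$ pairs of triples intersect, so its variance is $O(p^2d^5/m^4)=O(1)$. Thus $\|B\|_F^2\ge c\tau\sqrt d$ with probability tending to one.

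The conditional variance of $G^\top((I+B)^{-1}-I)G$ is $O(d/m)=o(d)$. So $G^\top(I+B)^{-1}G\ge\|G\|^2+c\tau\sqrt d$ with probability tending to one. Under $N(0,\Sigma^\star)$, the statistic $3x^\top A^\star x$ is $\chi_d^2$. The event that it is at most $d$ proves (b).

**Part (c).** For distinct $i,j,k$ we have $v_e=(1+\iota_i+\iota_j+\iota_k)/2$. By A.1, $\Sigma^\star_{jj}=1+\iota_j/2+O(1/d)$. The $i$-th coordinate of $Q_e(v_eA^{\star-1}-\Sigma^\star)a_e$ is therefore
$$2\iota_i-2+\iota_j+\iota_k+O(1/d).$$
Summing over $j<k$ and applying $A^{\star-1}$ gives $b_i^\star=\iota_i-\frac12+O(1/d)$. Thus $s\|b^\star\|\to\infty$. Theorem 1 shows that projection onto $b^\star$ separates the two laws.

**Part (d).** Condition on a good design, take the selected coordinates to be $1,\dots,q$, and consider $\Lambda=\sum_{i\le q}(x_i+\delta G_i)^3$. By (5) and $s=d^{-2}$, replacing $x$ by $z$ changes $\Lambda$ by $o_P(1)$.

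After this replacement, $\Lambda=\sum_iY_i^3$ with $Y=B(\xi,G)$ and $\|B\|\lesssim1$. This is a cubic polynomial in each independent coordinate. The Efron–Stein inequality and $\|B^{\odot k}\|\le\|B\|^k$ give
$$\operatorname{Var}\Lambda\lesssim\sum_{k=1}^3\mathbb E\big\|(B^{\odot k})^\top Y^{\odot(3-k)}\big\|^2\lesssim q.$$

The mean of $\Lambda$ is $(\mathbb E\xi_e^3)\sum_{i\le q}\sum_e(JA^{-1})_{ei}^3$. The entries of $J$ and $JA^{-1}$ are $O(m^{-1/2})$. By Lemma 2 and the form of $A^\star$, their $i$-th columns differ by $o(1)$ in norm, uniformly in $i$. The nonzero entries of $J$ are at least $m^{-1/2}$, so $\sum_eJ_{ei}^3\ge A_{ii}/\sqrt m$. It follows that $|\mathbb E\Lambda|\ge c\gamma q/\sqrt m$, which is much larger than $\sqrt q$.

Under the approximating Gaussian law, the same statistic has mean zero and variance $O(q)$. Chebyshev's inequality completes the proof. ∎
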